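# FDS: How Much Can an Incremental Learning Algorithm for Finite Automata Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDS algorithm of Sindhu and Meinke learns a deterministic finite automaton (DFA) from membership queries and a live complete file of input strings, and it stores every string that it reads. We determine the price of storing less. Suppose that the target has $n$ states, and that a learner may pose $q$ queries but lacks the memory for a fraction $\varepsilon$ of a long file. In the worst case, a deterministic learner must then read the file about $\varepsilon n/\log_2 q$ times. A new algorithm, FDS, attains this bound, including its leading constant. For small $\varepsilon$, randomisation reduces the number of passes by a factor asymptotic to $\ln(1/\varepsilon)$, and by no more. The lower bounds allow arbitrary compression of the file and unlimited computation.

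**Index Terms.** Incremental learning, live complete sets, membership queries, bounded memory, lower bounds.

## I. Introduction

Automata learning is used in software testing to build a model of a system from its responses to test cases [4]. The test cases come from outside the learner, for example from a model checker or a random generator. They may be far more numerous than the states of the model.

The IDS algorithm of Sindhu and Meinke [1] was designed for this setting. It reads a file of input strings one at a time and poses further queries of its own. Once the strings have visited every live state of the target, its table determines the target. No equivalence oracle is needed. However, IDS never removes a string from its table, so its memory grows with the file even when the model has stopped changing.

It is natural to ask whether this is necessary. A learner can query the system at any time, so it might hope to extract what it needs from each string and then discard it. If that fails, it might hope to recover by reading the file a few more times.

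We show that both hopes fail, and we find the number of passes that is really needed. Let the target have at most $n$ states, and let the query budget $q$ be at least a large polynomial in the size of the file. For long files, and up to lower order terms, the worst-case costs are as follows. Theorem 6 gives the precise conditions.

1. With memory for a fraction $1-\varepsilon$ of the file, the optimal deterministic learner makes $\varepsilon\, n/\log q$ passes.
2. The optimal randomised learner makes $\Theta(\varepsilon/\ln(e/\varepsilon))\cdot n/\log q$ passes. As $\varepsilon\to0$, the coefficient is asymptotic to $\varepsilon/\ln(1/\varepsilon)$.
3. With $n/\log q$ passes, it suffices to store $n/\log q$ strings and a small table. A larger memory does not help as long as it holds a vanishing fraction of the file.

We also show that a learner which reads the file once, as IDS does, must in the worst case retain almost all of its bits.

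Section II recalls distinguishing sequences and defines the memory model. Section III presents the *forgetful distinguishing sequences* (FDS) algorithm and proves it correct. Section IV analyses two versions of FDS and proves the lower bounds. Section V lists what remains open.

### A. Related Work

Learning from a live complete set originates with the ID algorithm of Angluin [2]. She also used combination locks to show that membership queries alone require exponential effort. The IID algorithm [3] and IDS [1] are incremental versions of ID. We know of no earlier memory lower bound, or trade-off between memory and passes, for this problem.

Forgetting has mainly been studied without membership queries. Porat and Feldman [5] avoid storing examples by requiring a complete presentation in lexicographic order. Memory limits in inductive inference are treated in [6], [7], and we follow [6] in charging only for what is retained between examples. Flammarion et al. [8] recently showed that identifying a DFA from a positive stream requires exponential memory. Their learner has no queries, and their obstacle disappears when every string recurs indefinitely. Walinga et al. [9] save memory in practice by selecting informative traces from a database. For statistical problems, Brown et al. [10] show that memorising examples can be necessary. Chen et al. [11] show that continual learning needs large memory in one pass, but much less in logarithmically many. In our problem the need to memorise persists for nearly linearly many passes.

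The quantity $n/\log n$ is familiar as the number of equivalence queries needed to learn a DFA with polynomially many membership queries [12], [13]. We borrow the idea of exhaustive look-ahead from that work. Its lower bounds do not apply here, since with enough memory a single pass suffices.

Buffering a file that is read cyclically resembles paging from a broadcast disk [14], [15]. The idea of evicting items that will soon return appears in [14]. Our lower bounds use a sequence of challenges against a compressed memory, as do proofs of memory-hardness [16], and a random list-recoverable code (see [17]).

## II. Preliminaries

### A. Notation

The alphabet is $\Sigma=\{0,1\}$, the empty string is $\lambda$, and $\log$ has base 2. We write $\mathit{Pref}(S)$ for the set of prefixes of strings in $S$. The target $A$ is a canonical (minimal) DFA with at most $n$ states. A state is *live* if an accepting state can be reached from it. A set of strings is *live complete* if each live state is reached by one of its members. A *query* asks whether a string belongs to $L(A)$.

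We use the Hoeffding–Azuma inequality [18]: if $k$ random variables in $[0,1]$ are revealed in turn, their sum exceeds the sum of their conditional means by $x>0$ or more with probability at most $\exp(-2x^2/k)$.

### B. The ID and IDS Algorithms

Let $V$ be a finite set of *distinguishing strings* containing $\lambda$. Put
$$E(\alpha)=\{v\in V:\alpha v\in L(A)\},\qquad \mathrm{sig}(\alpha)=(E(\alpha),E(\alpha0),E(\alpha1)).$$
The *signature* $\mathrm{sig}(\alpha)$ depends only on the state reached by $\alpha$. An extra name $\bot$ stands for a dead state and has signature $(\emptyset,\emptyset,\emptyset)$.

For a set of strings $P\ni\lambda$, let $\Gamma$ be the set of signatures of $P\cup\{\bot\}$. We call $\Gamma$ *stable* if its members have distinct first components. A stable $\Gamma$ defines a possibly partial automaton $M(\Gamma)$. Each triple $(E,E_0,E_1)$ gives the two transitions out of a state $E$. The initial state is $E(\lambda)$, and a state accepts if it contains $\lambda$. Unreachable states are discarded.

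ID enlarges $V$ until $\Gamma$ is stable. Prefix closed IDS does the same after each input, with $P$ the prefix closure of everything read so far. Prefix free IDS omits the closure. The principle behind all three is due to Angluin [2], and we need it in the following form.

**Proposition 1.** *If $\Gamma$ is stable and contains the signature of every live state, then $M(\Gamma)$ is isomorphic to $A$.*

*Proof.* A dead state has the signature of $\bot$, so $\Gamma$ contains the signature of every string. By stability and induction on $|\alpha|$, the automaton $M(\Gamma)$ reaches $E(\alpha)$ on input $\alpha$. It therefore accepts $L(A)$ and has no more states than $A$. ∎

### C. Learning with Bounded Memory

The input strings come from a known *domain* $D$ of at most $2^h$ strings, each of length at most $\ell$. For example, $D$ may be $\Sigma^\ell$, with $h=\ell$. It may also be the range of a test generator with an $h$-bit seed. A *file* is a sequence $S=s_1,\dots,s_m$ of members of $D$, and can be stored in $mh$ bits. It *covers* $A$ if $\mathit{Pref}(S)$ is live complete for $A$.

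**Definition 1.** A *learner* knows $n$, $m$ and $D$. At step $T=1,2,\dots$ it receives $T$ and the string $s_j$ with $j\equiv T \pmod m$. It may then compute without restriction and pose queries. It ends the step either by halting with a DFA or by passing $B$ bits of *memory* to the next step.

The learner uses $p$ *passes* and $q$ queries if, whenever $S$ covers $A$, it returns a DFA for $L(A)$ within $pm$ steps and $q$ queries in total. A *randomised* learner has free access to a random tape. On every such pair $(S,A)$ it must respect the resource bounds and be correct with probability at least $2/3$.

A small example shows the danger in forgetting. Let $y_1,y_2$ be long random strings, and let
$$L(A)=\{0y_1,\ 1y_2y_1\}.$$
The file $1y_2,\ 0y_1$ covers $A$. While the learner holds only $1y_2$, it is unlikely to find any accepted string, so $1y_2$ looks like any irrelevant input. Its value appears only after $y_1$ has been seen. Our lower bounds hide a long chain of such dependencies in the file.

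## III. Correctness of the FDS Algorithm

FDS keeps a small set $R$ of input strings permanently. Algorithm 1 summarises everything within $d$ transitions of them, where $d\ge0$ is a parameter.

> **Algorithm 1: Summarise$(R)$**
>
> 1. Let $P=\mathit{Pref}(R\cup\{\lambda\})\,\Sigma^{\le d}$ and $V=\{\lambda\}$.
> 2. Empty $\Gamma$. Enumerate $P\cup\{\bot\}$, adding each signature to $\Gamma$.
> 3. If at any point $\Gamma$ contains $(E,E_0,E_1)$ and $(E,E_0',E_1')$ with $E_\sigma\ne E'_\sigma$, choose $v$ in the symmetric difference of $E_\sigma$ and $E_\sigma'$, add $\sigma v$ to $V$, and restart line 2.
> 4. Return $(V,\Gamma)$.

Each restart separates two of the at most $n+1$ states, counting $\bot$, that $V$ did not separate before. So there are at most $n$ restarts, and the resulting stable summary occupies $O(n^2)$ bits.

Call a string *novel* if one of its prefixes has a signature outside $\Gamma$. Novelty can be tested with $O(n\ell)$ queries, and members of $R$ are never novel. Besides $R$, the main algorithm has a *buffer* of input strings, which always includes the string being read. The policy for the buffer is chosen in Section IV.

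> **Algorithm 2: FDS**
>
> 1. Read the file once, maintaining the buffer. Set $R=\emptyset$.
> 2. Begin a *stage* by computing $(V,\Gamma)=$ Summarise$(R)$.
> 3. Test the buffered strings for novelty, most recently read first.
> 4. If none is novel, read on, maintaining the buffer and testing each string read. Stop when a novel string appears or every position has been tested in this stage.
> 5. If a novel string was found, add the first one found to $R$ and go to line 2. Otherwise return $M(\Gamma)$.

**Theorem 1 (Correctness Theorem).** *Let $S$ cover $A$, and put $\rho=\lfloor (n-1)/(d+1)\rfloor$. Under any buffer policy, FDS adds at most $\rho$ strings to $R$ and returns a DFA isomorphic to $A$. It poses $O(n^4\ell\,2^d+n^2\ell m)$ queries.*

*Proof.* Call a state *known* if a member of $\mathit{Pref}(R\cup\{\lambda\})$ reaches it. The *distance* of a state is the length of a shortest path to it from a known state. Every state at distance at most $d$ has its signature in $\Gamma$. A novel string therefore visits a state at distance greater than $d$.

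Along this string the distance starts at 0 and rises by at most 1 per symbol. So it takes each of the values $1,\dots,d+1$, and adding the string to $R$ makes at least $d+1$ further states known. The initial state is known from the outset, so there are at most $\rho$ additions.

In the last stage no string of the file is novel. Since $S$ covers $A$, Proposition 1 applies.

There are at most $n$ stages. Each enumerates $O(n\ell 2^d)$ strings at most $n+1$ times, at $O(n)$ queries per string, and makes at most $2m$ novelty tests. ∎

## IV. Worst-Case Performance Analysis

### A. Two Buffer Policies

*Deterministic FDS* buffers the current string and the $\lfloor(1-\varepsilon)m\rfloor$ strings read just before it.

**Theorem 2.** *For $0<\varepsilon\le1$, deterministic FDS uses at most $2+\varepsilon\rho$ passes and $((1-\varepsilon)m+\rho)h+O(n^2+\log m)$ bits of memory.*

*Proof.* At the start of a stage, at most $\varepsilon m$ positions are missing from the buffer, and they are the next ones to be read. So after the first pass, each of the at most $\rho+1$ stages takes at most $\varepsilon m$ steps. The memory holds the buffer, $R$, the summary and a counter. ∎

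This policy does badly when the string it needs is the one just evicted. A random policy can equalise the expected waiting times. Let $c=c(\varepsilon)\in(0,1]$ be the unique solution of
$$c\,(1+\ln(1/c))=\varepsilon. \tag{1}$$
Call the string read at step $T-m$ *copy $T$*, since its position is next read at step $T$. Give each copy an independent uniform variable $\xi_T\in(0,1)$. *Randomised FDS* holds copy $T$ at step $T-x$, for $0<x<m$, exactly when $x\xi_T>cm$.

Thus a copy that is due in $x$ steps is absent with probability at most $cm/x$. The variables $\xi_T$ need not be stored, since each surviving copy can be evicted at each step with the appropriate conditional probability.

**Theorem 3.** *With probability at least $2/3$, randomised FDS finishes within $2+c(\varepsilon)\rho+\sqrt\rho$ passes, using at most*
$$\Big((1-\varepsilon)m+\sqrt{m\ln(4nm)}+\rho\Big)h+O(n^2+m)$$
*bits of memory.*

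*Proof.* Which strings are novel depends on earlier evictions, so we reveal the variables $\xi_T$ gradually. We maintain a *frontier* $Z$, initially $m$, with the following invariant. At the start of each stage, the current step $T_0$ is at most $Z$. Both $T_0$ and $R$ are determined by the revealed variables. These are the $\xi_T$ with $T\le Z$, together with the variables of some copies of strings in $R$.

Consider a stage in which the file contains a novel string. The copies $T\in(T_0,T_0+m]$ represent every position once. Let $F$ be the largest of them whose string is novel.

- If $F\le Z$, the outcome of the stage is determined by revealed variables, and the stage ends by step $F$. Leave $Z$ unchanged.
- If $F>Z$, then $\xi_F$ is unrevealed, because a novel string is not in $R$. Reveal it. If copy $F$ is present, line 3 selects it without further reading, and we leave $Z$ unchanged. Otherwise set $Z=F$ and reveal all variables up to $F$. These determine the outcome, and the stage ends by step $F$.

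The invariant is preserved. In the second case $Z$ grows by at most $F-T_0\le m$, and does so with probability at most $cm/(F-T_0)$. So the increment of $Z/m$ in each stage lies in $[0,1]$ and has conditional mean at most $c$. There are at most $\rho$ such stages. Hence $Z/m\le1+c\rho+\sqrt\rho$, except with probability at most $e^{-2}$. The last stage adds at most one pass.

The number of copies carried into any given step is a sum of fewer than $m$ independent indicators. Its mean is at most
$$\sum_{x=1}^{m-1}\max(0,1-cm/x)\le m\int_c^1(1-c/x)\,dx=(1-\varepsilon)m .$$
It exceeds this bound by $\sqrt{m\ln(4nm)}$ with probability at most $(4nm)^{-2}$. The claimed number of passes is at most $2n$, and a union bound over $2nm$ steps gives probability at most $1/8$. Recording which positions are buffered or tested takes $O(m)$ bits. Finally, $e^{-2}+1/8<1/3$. ∎

Aborting when either bound is about to be exceeded gives a learner in the sense of Definition 1.

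### B. Chains of Keys

We now construct files that are hard for every learner. Assume $m\ge n^3$, and put
$$t=\lceil\log m\rceil+1,\qquad g=h-t-1,\qquad K=nq,\qquad \gamma=1/\log n .$$
The *tag* $\langle j\rangle$ of position $j$ is $j-1$ written in $t-1$ bits, followed by 0. A *block* is a string of length $b$ ending in 0, where $b$ is specified below. Put
$$w=t+b,\qquad r=\lfloor (n-2)/w\rfloor-1,\qquad \#=1^w0 .$$
We assume $r\ge1$ and $g>\log K$. No concatenation of tags and blocks contains $\#$.

Position $j$ of the file is generated from a *seed* $z_j\in\{0,1\}^g$. Each seed $z$ has blocks $G(z,1),\dots,G(z,U)$. We treat two domains together.

- **The plain domain.** Here $D=\Sigma^\ell$, $h=\ell$, $b=\ell-t$, $U=1$ and $G(z,1)=z0$. The file has $s_j=\langle j\rangle z_j0$.
- **The coded domain.** Here $b=\lceil\log(n^3q)\rceil+1$ and $U=g+b$, and $G$ is given by Proposition 2. The file has
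$$s_j=\langle j\rangle G(z_j,1)\#\ \langle j\rangle G(z_j,2)\#\cdots\langle j\rangle G(z_j,U)\# .$$
The domain consists of all such strings, of which there are at most $m2^g\le2^h$.

The purpose of the code is to make a short block hard to guess unless nearly all of a long seed is remembered. Say that a set $Y$ of blocks *captures* $z$ if $G(z,u)\in Y$ for more than $\gamma U$ values of $u$.

**Proposition 2.** *In the plain domain, and in the coded domain for a suitable $G$, every set of at most $K$ blocks captures at most $K$ seeds.*

*Proof.* The plain case is immediate. In the coded case choose the values of $G$ independently and uniformly among the $2^{b-1}\ge n^2K$ blocks. A fixed set of $K$ blocks captures a fixed seed with probability at most $2^U n^{-2\gamma U}=2^{-U}$. So the probability that some $K$ blocks capture some $K$ seeds is at most $2^{(b-1)K}2^{gK}2^{-UK}<1$. ∎

**Definition 2.** A *chain* is a sequence $\kappa=((j_1,y_1),\dots,(j_i,y_i))$ of at most $r$ *keys*, each consisting of a position and a block. Its first $a$ keys form the chain $\kappa_a$. Put
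$$W(\kappa)=\{\langle j_a\rangle\, y_ay_{a-1}\cdots y_1:1\le a\le i\}.$$
In the plain domain let $L(\kappa)=W(\kappa)$. In the coded domain let $L(\kappa)=\{x:\pi(x)\in W(\kappa)\}$, where $\pi(x)$ is the part of $x$ after its last $\#$, or all of $x$ if there is none. The chain *fits* the file if its positions are distinct and each $y_a$ is a block of $z_{j_a}$.

**Proposition 3.** *If $\kappa$ fits the file, then the canonical DFA for $L(\kappa)$ has at most $n$ states and is covered by the file.*

*Proof.* Consider a prefix of a word of $W(\kappa)$. Either it is a prefix of some $\langle j_a\rangle y_a$, or it has the form $\langle j_{a'}\rangle y_{a'}\cdots y_{a+1}y$ with $a<a'$ and $y$ a nonempty prefix of $y_a$. The tags are distinct and have equal length. So in the second case the prefix has a unique completion in $W(\kappa)$, which is also the unique completion of $\langle j_a\rangle y$. These two prefixes also end in equally many 1s, since tags and blocks end in 0.

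In the plain domain, every live state is therefore reached by a prefix of some $\langle j_a\rangle y_a=s_{j_a}$. There are at most $rw+2$ states.

In the coded domain, the state reached by $x$ is determined by the set of completions of $\pi(x)$ in $W(\kappa)$, together with the number of trailing 1s of $x$, capped at $w$. Each such pair with a nonempty set of completions arises from a prefix of some $\langle j_a\rangle y_a$. That prefix equals $\pi(x)$ for a prefix $x$ of $s_{j_a}$. The remaining $w+1$ pairs arise from the prefixes $\langle j\rangle G(z_j,1)1^k$ of $s_j$, for $0\le k\le w$, where $j$ is any position outside the chain. In total there are at most $1+rw+(w+1)\le n$ states. ∎

Fix a learner with $B$ bits of memory, $q$ queries and $p$ passes, and fix its random tape. We may assume $p\le n$, since all the bounds below are at most $r$. Give the learner one extra query. On halting, it queries a longest $\#$-free string accepted by its output, if there is one.

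Run the learner on a file with target $L(\kappa)$, cutting the run off after $pm$ steps or $q+1$ queries. Key $a$ is *discovered* by the first query that ends in $y_a\cdots y_1$. Let $H_a$ be the step at which this happens, with $H_a=\infty$ if it never does, and put $H_0=1$. We use three facts.

- A query ending in $y_a\cdots y_1$ also ends in $y_{a-1}\cdots y_1$, so $H_0\le H_1\le\cdots$.
- $L(\kappa)$ and $L(\kappa_{a-1})$ differ only on strings ending in $y_a\cdots y_1$. So the runs on these two targets agree until the query discovering key $a$ has been posed. In particular, $H_a$ and the memory entering step $H_a$ depend only on the file and $\kappa_a$.
- If $\kappa$ fits and the output is correct, the extra query ensures that $H_a\le pm$ for every key.

### C. Lower Bounds

The memory need not consist of input strings, so we first need a substitute for the notion of a forgotten position. Cut a query into segments of length $b$, starting from its right end. Say that the query *names* the blocks among its last $r$ segments. Then $q+1$ queries name at most $K$ blocks.

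**Definition 3.** A *predictor* consists of a step $T_0\le nm$, a memory content, and a chain whose keys have nondecreasing *release steps* in $[T_0,T_0+m)$.

For $T_0<T<T_0+m$, start the learner at step $T_0$ with this memory and run it through step $T-1$. Answer its queries according to the chain of keys released before $T$. Let $Y_T$ be the set of blocks named by the first $q+1$ queries. Step $T$ is *open* if $Y_T$ does not capture the seed read at step $T$.

Put
$$\eta=1-\frac1m-\frac{B+2m}{m\,(g-\log K)}. \tag{2}$$
This is essentially the fraction of the file that does not fit in memory. Call a file *good* if every predictor has at least $\eta m$ open steps.

**Proposition 4.** *A file with independent uniform seeds is good with probability at least $15/16$.*

*Proof.* A key and its release step can be chosen in at most $m^22^b\le2^{2w}$ ways. So the number of predictors is at most
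$$nm\,2^B\,2^{2w(r+1)}\le nm\,2^{B+2n}\le2^{B+m-4}.$$
For a fixed predictor, $Y_T$ depends only on the seeds read at steps $T_0,\dots,T-1$. The seed read at step $T$ is independent of these. By Proposition 2, any $f$ specified steps all fail to be open with probability at most $(K/2^g)^f$.

Take $f=\lceil(B+2m)/(g-\log K)\rceil$, and sum over all predictors and at most $2^m$ sets of steps. The total is at most $1/16$. Outside this event, each predictor has at least $(m-1)-(f-1)\ge\eta m$ open steps. ∎

**Proposition 5.** *Let $i<a$ and $H_i<T<H_i+m$. Consider a predictor that starts at step $H_i$ with the learner's actual memory, and whose keys released before $T$ form $\kappa_{a-1}$. If $y_a\notin Y_T$, then $H_a\ge T$.*

*Proof.* The run defining $Y_T$ agrees with the actual run from step $H_i$ until key $a$ is discovered. We have $H_a\ge H_i$, and the discovering query names $y_a$. So $H_a<T$ would imply $y_a\in Y_T$. ∎

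By the *$i$th predictor* we mean the one that starts at $H_i$ with the actual memory, and has the chain $\kappa_i$ with all keys released at $H_i$.

**Theorem 4 (Deterministic Lower Bound).** *In either domain, every deterministic learner has $p\ge r(\eta-r/m)$.*

*Proof.* We may assume $\eta m>r$. Fix a good file, and build a fitting chain one key at a time.

Given $\kappa_i$ with $i<r$, correctness gives $H_i\le pm$. The $i$th predictor has at least $\eta m-r$ open steps whose positions are unused by $\kappa_i$. The last of them, $T$, satisfies $T\ge H_i+\eta m-r$. The seed read at step $T$ has a block outside $Y_T$. Take this position and block as key $i+1$. Proposition 5 gives $H_{i+1}\ge T$.

After $r$ keys, $pm\ge H_r\ge r(\eta m-r)$. ∎

Against a randomised learner, the keys must be chosen without knowing where the learner is in the file. In part (i) below we let them sweep round the file at a steady random rate. To fall a whole lap behind the sweep, the learner must discover a whole lap of keys before reading them, and this is unlikely. Part (ii) is sharper when the memory is small.

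**Theorem 5 (Randomised Lower Bound).** *In either domain, every randomised learner satisfies the following.*

*(i) For $1\le\mu\le n/16$,*
$$p\ \ge\ \frac{r-3\sqrt r}{\mu}-1-16\,r\,e^{-\mu(1-\gamma)\eta}.$$

*(ii) For every integer $\nu$ with $8n^2\le\nu<m$,*
$$p\ \ge\ r\Big(1-\frac{\nu}{m}-\frac{8(1-\eta)m}{\nu}-8\gamma\Big).$$

*Proof.* In both parts the seeds are independent and uniform. We choose random integers $0=\tau_0<\tau_1<\dots<\tau_r$, each $\tau_a$ with $a\ge1$ carrying an independent uniform *label* $u_a\in\{1,\dots,U\}$. Key $a$ has position $j_a\equiv\tau_a\pmod m$ and block $G(z_{j_a},u_a)$. None of these choices depends on the learner's tape.

**(i)** Mark each positive integer independently with probability $\theta=\mu/m$, and give each mark a uniform label. Let $\tau_1,\dots,\tau_r$ be the first $r$ marks. A gap between marks lies in any given residue class modulo $m$ with probability at most $\theta/(1-e^{-\mu})\le2\theta$. So the chain fails to fit with probability at most $r^2\theta\le1/16$. By Chebyshev's inequality, $\tau_r/m\ge(r-3\sqrt r)/\mu$, except with probability at most $1/9$.

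*Counting lost laps.* For integers $0\le i<r$ and $k\ge0$, let $\mathcal E_{i,k}$ be the event that $H_i<\infty$ and

- (a) $\tau_i-km\le H_i$;
- (b) $H_a<\tau_a-km$ for all $i<a\le r$;
- (c) $\tau_r-km\ge H_i+m$.

Let $N$ be the number of these events that occur. Suppose that $H_r<\infty$ and $\tau_r-H_r\ge(k+1)m$. Then $\mathcal E_{i,k}$ occurs for the last index $i$ with $\tau_i-H_i\le km$. Such an index exists because $\tau_0-H_0<0$. Consequently, whenever $H_r<\infty$,
$$p\ge H_r/m\ge\tau_r/m-1-N. \tag{3}$$

*The probability of losing a lap.* Fix the tape and a file that is good for it. Condition on the first $i$ marks and their labels. These determine $H_i$, which we may assume finite, and the memory entering that step. Fix $k$ satisfying (a).

Since $H_{i+1}\ge H_i$, condition (b) requires that $(\tau_i,H_i+km]$ contain no mark. If $k_0$ is the least $k\ge0$ satisfying (a), this has probability at most $(1-\theta)^{(k-k_0)m}\le e^{-(k-k_0)}$. Condition on this too.

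Now reveal whether $T+km$ is marked, and its label, for $T=H_i+1,\dots,H_i+m-1$ in turn. Extend the $i$th predictor by releasing each further key $a\le r$ found in this way at step $\tau_a-km$. The set $Y_T$, and whether $T$ is open, are determined before $T+km$ is revealed.

Call $T$ a *hit* if it is open and $T+km$ is marked with a label whose block lies outside $Y_T$. An open step is a hit with conditional probability at least $\theta(1-\gamma)$. Every outcome of the process yields a predictor, and hence has at least $\eta m$ open steps. So the probability of no hit is at most
$$(1-\theta(1-\gamma))^{\eta m}\le e^{-\mu(1-\gamma)\eta}.$$

A hit at $T$ excludes $\mathcal E_{i,k}$. Indeed, under (c) the mark $T+km$ is $\tau_a$ for some $i<a\le r$, and the keys released before $T$ form $\kappa_{a-1}$. Proposition 5 then gives $H_a\ge T=\tau_a-km$, contrary to (b).

Summing over $k$ and $i$ gives $\mathbb E N\le2r\,e^{-\mu(1-\gamma)\eta}$. By Markov's inequality, $N$ exceeds eight times this bound with probability at most $1/8$.

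*Conclusion.* The exceptional events are a file that is not good, a chain that does not fit, a small $\tau_r$, a large $N$ on a good file, and an error on a fitting chain. Their total probability is at most
$$\tfrac1{16}+\tfrac1{16}+\tfrac19+\tfrac18+\tfrac13<1.$$
On any remaining outcome, (3) gives the claim.

**(ii)** Choose the gaps $\tau_{i+1}-\tau_i$ independently and uniformly from $\{m-\nu,\dots,m-1\}$. The chain fails to fit with probability at most $r^2/(2\nu)\le1/16$.

Suppose $H_i<\infty$. Call key $i+1$ *cheap* unless its position is read at an open step $T$ of the $i$th predictor and $y_{i+1}\notin Y_T$. If $H_i=\infty$, the key is not cheap. On a good file, each key is cheap with probability at most $(1-\eta)m/\nu+\gamma$.

Let $N_i$ count the cheap keys among the first $i$. We show by induction that $H_i\ge\tau_i-N_im$. This holds for $i=0$, and the inductive step is trivial if $H_i=\infty$. Otherwise, since each gap is less than $m$,
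$$H_{i+1}\ge H_i>\tau_{i+1}-(N_i+1)m .$$
This settles the case of a cheap key. If the key is not cheap, Proposition 5 gives $H_{i+1}\ge T$, where $T>H_i$ and $T\equiv\tau_{i+1}\pmod m$. Hence $T\ge\tau_{i+1}-N_im$, as required.

As in (i), with positive probability the file is good, the chain fits, the output is correct, and $N_r\le8r((1-\eta)m/\nu+\gamma)$. Then $pm\ge H_r\ge r(m-\nu)-N_rm$. ∎

### D. Results and Interpretation

Let $p_{\rm det}$ and $p_{\rm rand}$ be the optimal numbers of passes for deterministic and randomised learners, on the worst domain with parameters $h$ and $\ell$. We consider the range
$$m\ge n^3,\qquad \ell\ge h^2,\qquad C\log(m\ell)\le\log q\le\min(n,h)/C. \tag{4}$$
Below, $o(1)$ denotes a quantity that tends to 0 as $C\to\infty$, uniformly over this range. For every fixed $C$, the range includes families in which $m$ and $q$ are polynomial in $n$ and the strings have polylogarithmic length. Put
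$$c_-(\varepsilon)=\sup_{\mu\ge1}\big(1/\mu-16e^{-\mu\varepsilon}\big).$$

**Theorem 6 (Trade-off Theorem).** *Assume (4), and fix $0<\varepsilon<1$.*

*(i) If $B=(1-\varepsilon)mh$, then*
$$p_{\rm det}=(\varepsilon+o(1))\,\frac n{\log q}.$$

*(ii) For the same $B$,*
$$(c_-(\varepsilon)-o(1))\,\frac n{\log q}\ \le\ p_{\rm rand}\ \le\ (c(\varepsilon)+o(1))\,\frac n{\log q}.$$
*Both coefficients lie between $\varepsilon/(4\ln(16/\varepsilon))$ and $\varepsilon/\ln(e/\varepsilon)$. Both are asymptotic to $\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*(iii) There is an absolute constant $C_0$ such that, if $C_0\,n(n+h)\le B\le mh/C$, then both $p_{\rm det}$ and $p_{\rm rand}$ equal $(1+o(1))\,n/\log q$.*

*Proof.* For the upper bounds take $d=\lfloor\log q-3\log(m\ell)\rfloor$. For large $C$, Theorem 1 gives at most $q$ queries, and $\rho\le(1+o(1))n/\log q$. Since $n/\log q\ge C$, the terms $2+\sqrt\rho$ are negligible. The memory in Theorems 2 and 3 is $(1-\varepsilon+o(1))mh$. Applying these theorems with $\varepsilon+o(1)$ in place of $\varepsilon$ gives the upper bounds in (i) and (ii), as $c$ is continuous. Theorem 2 with $\varepsilon=1$ gives the upper bound in (iii).

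For the lower bounds use the coded domain. Here $w=(1+o(1))\log q$, so $r=(1-o(1))n/\log q$. The strings have length $U(2w+1)\le h^2\le\ell$ for large $C$. Also $\gamma=o(1)$ and $g-\log K=(1-O(1/C))h$.

In (i) and (ii), equation (2) gives $\eta=\varepsilon-o(1)$. We apply Theorem 4, and Theorem 5(i) with an arbitrary fixed $\mu$. In (iii) we have $1-\eta=O(1/C)$, and we apply Theorem 5(ii) with $\nu=\lceil m/\sqrt C\rceil$. This is admissible for large $C$ because $n\ge C^2$.

It remains to estimate the coefficients. The bounds just proved imply $c_-\le c$. Equation (1) gives $c\le\varepsilon$, and hence $c=\varepsilon/\ln(e/c)\le\varepsilon/\ln(e/\varepsilon)$. Taking $\mu=2\ln(16/\varepsilon)/\varepsilon$ gives
$$c_-(\varepsilon)\ge\frac{\varepsilon}{2\ln(16/\varepsilon)}-\frac{\varepsilon^2}{16}\ge\frac{\varepsilon}{4\ln(16/\varepsilon)}.$$
For small $\varepsilon$, taking $\mu=(\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon))/\varepsilon$ gives a lower bound on $c_-(\varepsilon)$ that is asymptotic to $\varepsilon/\ln(1/\varepsilon)$. ∎

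The coded domain is used to obtain the sharp coefficients. The need to memorise already appears for ordinary binary strings.

**Corollary 1.** *Fix $0<\varepsilon<1$. Let $D=\Sigma^\ell$, $m\ge n^3$ and $C\log(mq)\le\ell\le n/C$. As $C\to\infty$, every randomised learner with $(1-\varepsilon)m\ell$ bits of memory needs at least $(c_-(\varepsilon)-o(1))\,n/\ell$ passes, even if the target language is finite. In particular, a one-pass learner needs $(1-o(1))m\ell$ bits.*

*Proof.* In the plain domain $r=(1-o(1))n/\ell$ and $\eta=\varepsilon-o(1)$. Apply Theorem 5(i). For each fixed $\varepsilon$, the resulting bound exceeds 1 when $C$ is large. ∎

For example, take $m$ and $q$ polynomial in $n$, and $\ell$ a large multiple of $\log n$. A learner that can store the file needs one pass. A learner that can store 99% of it needs $\Omega(n/\log n)$ passes. For a sufficiently large polynomial $q$, this is within a constant factor of what FDS achieves with no buffer at all.

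Prefix free IDS relies on the stronger promise that the file itself is live complete. This promise does not remove the obstacle. A learner that relies on it can be run on our files by presenting all the prefixes of each string within one step. So the bounds of Corollary 1 also hold for live complete files of $m(\ell+1)$ strings from $\Sigma^{\le\ell}$, where they amount to about one bit per string.

## V. Conclusions

We have shown that the growing memory of IDS is forced by the problem it solves. A string that reveals nothing when it is read may later be the only practical route to part of the target. Rereading can replace storage, and FDS makes this exchange at the asymptotically optimal deterministic rate. Its randomised version is optimal up to an absolute constant for every $\varepsilon$. It has the optimal leading constant when the memory holds almost all or almost none of the file.

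Two finer questions remain open. We have not determined the exact randomised coefficient for intermediate $\varepsilon$, or the sharp dependence on $\varepsilon$ for the particular domain $\Sigma^\ell$. Our bounds also concern the worst case, and it would be useful to measure how many strings FDS retains on models that arise in testing.
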